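# Learning Graphs by Symmetric Basis Pursuit: Sharp Thresholds and the Price of High-Degree Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a symmetric matrix $Y$, supported on an unknown graph with $n$ nodes, from the product $BY$ with an $m\times n$ Gaussian matrix $B$. The natural convex decoder minimizes the entrywise $\ell_1$-norm over symmetric matrices. Li, Werner and Low set this decoder aside because it appeared to break down at high-degree nodes. We determine the number of measurements it needs as an explicit function of the graph. The formula holds, up to $o(k\ln(n/k))$, for every graph whose degeneracy $k$ satisfies $1\ll k\ll n$, under an incoherence condition on the edge signs. For Erdős–Rényi graphs of average degree $1\ll d\ll n$ the threshold is $d\ln(n/d)$, half of what a single column needs on its own. An edge at a hub costs exactly twice as much as an ordinary edge, however large the hub is. The sign condition cannot be removed: on the complete bipartite graph $K_{k,n-k}$ the threshold is $4k\ln(n/k)$ for incoherent signs and $8k\ln(n/k)$ for Laplacians.

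## 1 Introduction

### 1.1 Background

Many networks are described by a symmetric matrix that can be probed but not read directly. In a resistive circuit, for example, a snapshot of nodal voltages and currents reveals one product of the conductance matrix with a vector. Li, Werner and Low [1] model $m$ such snapshots by

$$A=BY, \tag{1}$$

where $A,B$ are known $m\times n$ matrices and the off-diagonal support of the symmetric matrix $Y$ is an unknown graph. They emphasize high-degree nodes, whose dense columns cannot be recovered one at a time.

The most direct decoder that uses both sparsity and symmetry is *symmetric basis pursuit* (SBP):

$$\text{minimize }\ \|Y'\|_1\quad\text{subject to }\ BY'=A,\quad Y'=Y'^{\top}. \tag{2}$$

This linear program is written down in [1] but not analyzed. Experiments on a star with 24 nodes suggested that it breaks down at dense columns, and a three-stage scheme is developed there instead. Two questions remain.

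- *The value of symmetry.* For a given graph, exactly how many measurements does SBP need?
- *The price of high-degree nodes.* Do hubs defeat SBP, and if not, what do they cost?

**Remark 1.** For an unstructured Gaussian system, the threshold of basis pursuit depends only on the dimension and the number of non-zeros. The null space of (2) is not a uniformly random subspace, and its threshold turns out to depend on both the shape of the support and the signs.

### 1.2 Related Work

#### 1.2.1 Graph Learning

The closest work is [1]. For graphs with at most $K$ nodes of degree above $\mu$, the three-stage scheme uses $O(\mu\log(n/\mu)+K)$ Gaussian measurements and a search over $K$-subsets of the nodes. For the Erdős–Rényi model, [1] gives the order $nh(p)$, where $h$ is the binary entropy. Leading constants are not identified.

#### 1.2.2 Recovery from Matrix–Vector Products

The use of symmetry to fill in dense columns goes back to sparse Hessian estimation [2]. Musco and Ramesh [3] showed that degeneracy determines the number of products needed to recover a sparse matrix, within a factor of two. Both works assume that the sparsity pattern is known.

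#### 1.2.3 Compressed Sensing and Sketching

Basis pursuit recovers a fixed $s$-sparse vector, $1\ll s\ll n$, at the threshold $2s\ln(n/s)$ [4, 5]. The Gaussian phase transition has been extended to other ensembles of independent measurements [6]. It has also been extended to a class of deterministic matrices, for random supports of linear size [7]. For tensor-structured sketches, Dasarathy et al. [8] give order bounds for $\ell_1$-minimization when no row or column is dense. We know of no earlier sharp threshold for (2) on sparse graphs.

Our proofs borrow inexact dual certificates [9], the tensorization of almost-Euclidean subspaces [10], and Talagrand's transport inequality [11]. The edge splittings below are a quadratic version of load balancing on graphs [12].

### 1.3 Our Contributions

1. *Fundamental trade-offs.* We introduce a graph parameter $m^*(G)$. For incoherent signs, SBP fails below it (Theorem 3.1) and succeeds above it (Theorem 3.2). The graph need not be random or regular, and its maximum degree is unrestricted.
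2. *Sample complexity.* We evaluate $m^*$ for Erdős–Rényi graphs, graphs with hubs, and graphs concentrated on few nodes (Corollaries 4.1–4.3).
3. *Dependence on signs.* We find the exact threshold for a family with coherent signs, where it is $2m^*$ (Theorem 4.1).

The sharp results concern real, noiseless measurements and degeneracy $1\ll k\ll n$. They give a leading constant whenever $m^*=\Omega(k\ln(n/k))$. For bounded degeneracy, which includes trees, we give only an order bound (Remark 2).

### 1.4 Outline of the Paper

Section 2 sets up the model. Section 3 states the converse and the achievability, and Section 4 gives applications. The longer proofs are in the appendices.

## 2 Model and Definitions

### 2.1 Notation

For a matrix $H$, we write $H_j$ for its $j$-th column and $H^+$ for its pseudoinverse. Its entrywise $\ell_1$, Frobenius and spectral norms are $\|H\|_1$, $\|H\|_F$ and $\|H\|$. For vectors, $\|\cdot\|$ is the Euclidean norm. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Implied constants may depend on parameters declared fixed.

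### 2.2 Graphical Model

Let $G=(\mathcal V,\mathcal E)$ be a simple graph with $\mathcal V=\{1,\dots,n\}$. As in [1], a *graph matrix* is a symmetric matrix whose off-diagonal support is $\mathcal E$ and whose diagonal is arbitrary.

**Definition 2.1.** A graph is *$k$-orientable* if its edges can be oriented so that every out-degree is at most $k$.

Graphs of degeneracy or arboricity at most $k$ are $k$-orientable. A graph with at most $K$ nodes of degree above $\mu$ is $\max(\mu,K)$-orientable. Except in Remark 2, we assume throughout that $G$ is $k$-orientable, where

$$k\to\infty,\qquad k=o(n),\qquad L:=\ln(n/k).$$

**Definition 2.2.** The *sign pattern* of $Y$ is the matrix $S$ with $S_{ij}=\operatorname{sign}(Y_{ij})$ for $i\ne j$ and $S_{jj}=0$. It is *incoherent* if the largest spectral norm of a $k\times k$ submatrix of $S$ is $o(k)$.

**Lemma 1.** *(a) If every $2k$ nodes span $o(k^2)$ edges, then every sign pattern on $G$ is incoherent. (b) If $k/\ln n\to\infty$, then on any graph, independent uniform edge signs are incoherent w.h.p.*

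The proof is in Appendix F.

### 2.3 Measurements and the Recovery Criterion

The matrix $B$ has IID standard Gaussian entries, independent of $Y$. Its columns are $b_1,\dots,b_n$. The null space of (2) is

$$\mathcal N:=\{H=H^\top: BH=0\}.$$

We write $\|H\|_\Omega$ for the sum of $|H_{ij}|$ over ordered pairs $i\neq j$ that are not edges.

**Definition 2.3.** SBP *succeeds* on $S$ if every graph matrix with sign pattern $S$ is the unique minimizer of its program (2). It *fails* if none of them is a minimizer. We call $m_0$ the *threshold* if, for every fixed $\varepsilon>0$, SBP succeeds w.h.p. when $m\ge(1+\varepsilon)m_0$ and fails w.h.p. when $m\le(1-\varepsilon)m_0$.

## 3 Fundamental Trade-offs

### 3.1 Characterization of Graphs

**Definition 3.1.** For non-negative node weights $\pi$, let

$$Q(\pi):=\sum_{\{i,j\}\in\mathcal E}\frac{\pi_i\pi_j}{\pi_i+\pi_j},\qquad m^*(G):=\max_{\pi}\ 4Q(\pi)\ln\frac{1}{Q(\pi)\|\pi\|_\infty}.$$

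The maximum is over probability vectors on $\mathcal V$, with the conventions $0/0=0$ and $0\ln\infty=0$.

Each term of $Q$ is at most the weight of the tail of its edge, so $Q(\pi)\le k\|\pi\|_1$. Since $0\le 4q\ln(k/q)\le 2k$ for $0\le q\le k$,

$$0\le m^*(G)-\max_\pi 4Q(\pi)\ln\frac1{k\|\pi\|_\infty}\le 2k. \tag{3}$$

In particular, $0\le m^*\le 4kL+2k$.

**Definition 3.2.** A *splitting* divides each edge $\{i,j\}$ into a share $x_{ij}\ge0$ carried by $j$ and a share $x_{ji}=1-x_{ij}\ge 0$ carried by $i$. The *load* of $j$ is $\ell_j:=\sum_{i:\{i,j\}\in\mathcal E}x_{ij}^2$.

Minimizing $\pi_jx^2+\pi_i(1-x)^2$ on each edge shows that $Q(\pi)\le\sum_j\pi_j\ell_j$. Equality holds for the *induced splitting* $x_{ij}=\pi_i/(\pi_i+\pi_j)$, which also satisfies $\ell_j=\partial Q/\partial\pi_j$. By (3), every splitting gives the bound

$$m^*(G)\le 4L\max_j\ell_j+2k. \tag{4}$$

### 3.2 Necessary Conditions

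**Theorem 3.1 (Converse).** *Fix $\varepsilon>0$ and let $S$ be incoherent. If $m\le m^*(G)-\varepsilon kL$, then SBP fails w.h.p.*

The proof, in Appendix B, removes weight $\pi_i\pi_j/(\pi_i+\pi_j)$ from each edge and reproduces the lost measurements more cheaply with other entries. Each new entry $(i,j)$ must serve columns $i$ and $j$ simultaneously. An optimal transport argument balances these demands.

### 3.3 Sufficient Conditions

A splitting yields an approximate dual certificate whose entry at a non-edge $(i,j)$ has variance $(\ell_i+\ell_j)/m$. Such entries should be smaller than one in absolute value. The first lemma supplies a splitting for which violations are rare. The second shows that rare violations can be absorbed.

**Lemma 2 (Load balancing).** *Fix $\varepsilon\in(0,1)$ and let $m\ge m^*(G)+\varepsilon kL$. There are a positive probability vector $\pi$ and numbers $\kappa_j\in[\varepsilon k/8,k]$ such that the induced splitting satisfies, uniformly in $j$,*

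$$\ell_j\le(1+o(1))\kappa_j,\qquad \sum_j e^{-m/(4\kappa_j)}\le 2ke^{-\varepsilon L/8}.$$

**Lemma 3 (Mass on non-edges).** *Fix $\varepsilon>0$ and let $m\ge\varepsilon kL$. There is a constant $C_\varepsilon$ such that w.h.p. $\|H\|_1\le C_\varepsilon\|H\|_\Omega$ for all $H\in\mathcal N$.*

**Theorem 3.2 (Achievability).** *Fix $\varepsilon>0$ and let $S$ be incoherent. If $m\ge m^*(G)+\varepsilon kL$, then SBP succeeds w.h.p.*

The proofs are in Appendices C, D and E.

**Remark 2.** An order bound is much easier, and it holds for all $k\ge1$ and all signs. Suppose $m\ge Ck\ln(en/k)$ with $C$ large. By fact (F3) in Appendix A, w.h.p. any $k+1$ coordinates of a vector in $\ker B$ carry at most $1/5$ of its $\ell_1$-norm. Apply this to each column $H_j$ of $H\in\mathcal N$, using $j$ and its out-neighbors. The edges and the diagonal then carry at most $2/5$ of $\|H\|_1$, so SBP recovers all $k$-orientable graphs simultaneously. In particular, $O(\log n)$ measurements suffice for stars, and the breakdown observed in [1] at $n=24$ does not persist.

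## 4 Applications of Theorems 3.1 and 3.2

### 4.1 Sample Complexity for Graph Classes

*1) Erdős–Rényi $(n,p)$ model:*

**Corollary 4.1.** *Let $p\to0$ and $d:=np\to\infty$. For an Erdős–Rényi graph with arbitrary edge signs, the threshold is $d\ln(n/d)$.*

The proof is in Appendix F. The corollary covers weighted Laplacians. With entropy in nats, $d\ln(n/d)\sim nh(p)$, so for SBP the constant in the order found in [1] is exactly one.

*2) Graphs with hubs:*

**Corollary 4.2.** *Suppose $G$ has $o(n)$ pairwise non-adjacent hubs, and every other node has $d_0$ non-hub neighbors and $d_1$ hub neighbors. Let $\mu:=d_0+d_1\to\infty$ with $\mu=o(n)$, and take $k=\mu$. For incoherent signs, the threshold is*

$$(d_0+4d_1)\ln(n/\mu).$$

*Proof.* Give each hub edge entirely to its non-hub end and split the other edges evenly. All loads are at most $d_0/4+d_1$, so (4) gives the upper bound on $m^*$. For the lower bound, take $\pi$ proportional to $T$ on hubs and to $1$ elsewhere. If $T\to\infty$ slowly enough, then $Q(\pi)\sim d_0/4+d_1$ and $\ln(1/(k\|\pi\|_\infty))\sim L$. ∎

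There are about $nd_0/2$ ordinary edges and $nd_1$ hub edges, so a hub edge costs twice as much as an ordinary one. Recovering one low-degree column alone, as in the first stage of [1], has threshold $2\mu\ln(n/\mu)$. To leading order, SBP recovers the whole matrix with fewer measurements precisely when the fraction of edges touching a hub is below one half.

*3) Graphs concentrated on few nodes:*

**Corollary 4.3.** *Let $G$ consist of a $d$-regular graph on $N=\lceil n^\alpha\rceil$ nodes together with isolated nodes. Here $\alpha\in(0,1]$ is fixed, $k=d\to\infty$ and $d=n^{o(1)}$. For incoherent signs, the threshold is $\alpha d\ln n$.*

*Proof.* If $\pi$ puts mass $\theta$ on the $N$ nodes, then $Q(\pi)\le\theta d/4$ and $\|\pi\|_\infty\ge\theta/N$. Both are equalities for the uniform distribution on these nodes. Hence $m^*=d\ln(N/d)+O(d)$ by (3). ∎

Each non-zero column alone still needs $2d\ln n$ measurements. Symmetry can therefore save an arbitrarily large factor.

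### 4.2 Coherent Signs

For $K_{k,n-k}$ with incoherent signs, Corollary 4.2 gives the threshold $4kL$. Laplacians of the same graph behave differently.

**Theorem 4.1.** *If $G=K_{k,n-k}$ and all edge weights have the same sign, then the threshold is $8kL$.*

The proof is in Appendix G. A formula for general coherent sign patterns remains open.

## A Preliminaries

We use four published facts.

- **(F1)** [13] The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$. Also, $\mathbb E\|BD\|\le\sqrt m\|D\|+\|D\|_F$ for fixed $D$.
- **(F2)** [13, 15] If $g\sim N(0,\sigma^2I)$ and $f$ is 1-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef(g)+s)\le e^{-s^2/(2\sigma^2)}$.
- **(F3)** [14, 15] For absolute constants $c,C$, with probability at least $1-2e^{-cm}$ every $h\in\ker B$ satisfies $\|h\|\le C\sqrt{\ln(en/m)/m}\,\|h\|_1$.
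- **(F4)** [11] If $\tilde b$ has density $Z$ with respect to the standard Gaussian measure $\gamma$, then it can be coupled with $b\sim\gamma$ so that $\mathbb E\|b-\tilde b\|^2\le2\int Z\ln Z\,d\gamma$.

We also use the elementary bound

$$\mathbb E(|g|-a)_+^2\le\sigma^2e^{-a^2/(2\sigma^2)}\qquad(g\sim N(0,\sigma^2),\ a\ge0). \tag{5}$$

Adding rows to $B$ shrinks $\mathcal N$, so each proof reduces to the case $m=\Theta(kL)$. Then $k+\ln n=o(m)$ and $m=o(n)$. By (F1), w.h.p. $\|B^+\|\le2/\sqrt n$, and $B/\sqrt m$ preserves the norms of any $O(n^2)$ prescribed vectors within a factor $1+o(1)$.

By (F3), there is a constant $C_1$ such that w.h.p. every $H\in\mathcal N$ satisfies

$$\|H_j\|\le \frac{C_1}{\sqrt k}\|H_j\|_1\quad\text{for all }j,\qquad \|H\|_F\le\frac{C_1^2}{k}\|H\|_1. \tag{6}$$

The second bound follows by using the first twice, because symmetry and the triangle inequality give $(\sum_i\|H_i\|_1^2)^{1/2}\le\sum_j\|H_j\|$.

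The first bound also shows that the diagonal of $H$ has $\ell_1$-norm $o(\|H\|_1)$. Hence, uniformly over $H\in\mathcal N$ and over $Y$ with sign pattern $S$,

$$\|Y+H\|_1-\|Y\|_1\ge\langle S,H\rangle+\|H\|_\Omega-o(\|H\|_1). \tag{7}$$

Incoherence is used only through the next lemma.

**Lemma 4.** *Let $S$ be incoherent and fix $C,\beta>0$. Let $X_{ij}=S_{ij}\xi_j(\pi_i)$, where each $\xi_j$ is non-decreasing with values in $[0,1]$. If $\|v\|_\infty\le1$ and $v$ has at most $Ck$ non-zeros, then $|\langle v,X_j\rangle|>\beta k$ for only $o(k)$ indices $j$, uniformly in $v,\pi,\xi$.*

*Proof.* List the support of $v$ by decreasing $\pi_i$, and let $v^{(s)}$ keep the first $s$ entries. Summation by parts gives $\langle v,X_j\rangle=\sum_s\theta_s\langle v^{(s)},S_j\rangle$ with $\theta_s\ge0$ and $\sum_s\theta_s\le1$. So each index in question has $|\langle v^{(s)},S_j\rangle|>\beta k$ for some $s$.

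Round $s$ down to a multiple of $\lceil\beta k/2\rceil$. This leaves $O(1)$ values of $s$, and the inner product still exceeds $\beta k/2$ in absolute value. Submatrices of $S$ with $O(k)$ rows and columns have norm $o(k)$. So if $u\le k$ indices share one value of $s$, then $u\beta^2k^2/4\le o(k^2)\,Ck$, which forces $u=o(k)$. ∎

## B Proof of Theorem 3.1

We first show how to reproduce prescribed measurements with a symmetric matrix of small $\ell_1$-norm.

**Lemma 5.** *Let $m=\Theta(kL)$ and $t^2=\Theta(L)$. Let $\omega$ be a positive probability vector on a set $J$ with $k\|\omega\|_\infty e^{t^2}\le e^{-\Omega(L)}$. Let $y_j,z_j\in\mathbb R^m$ be deterministic vectors such that:*

- *each $y_j$ is zero or has norm $\Theta(1)$;*
- *for each fixed $\beta>0$ and large $n$, every $j$ has at most $k$ indices $i$ with $|\langle y_i,y_j\rangle|>\beta$;*
- *$\sum_j\omega_j\|z_j\|^2=O(L^2)$.*

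*Then, with probability $1-e^{-\Omega(L)}$ over $(b_j)_{j\in J}$, there is a symmetric $F\in\mathbb R^{J\times J}$ with*

$$\|F\|_1\le\frac1t\Big(\sum_j\omega_j(\|y_j\|+2\|z_j\|)+o(1)\Big),\qquad \sum_j\omega_j\Big\|\frac1{\omega_j}\sum_iF_{ij}b_i-y_j-z_j\Big\|^2\le e^{-\Omega(L)}.$$

*Proof.* Let $\phi$ be the standard normal density and $\psi:=\int_t^\infty\phi$. For large $t$, we have $e^{-t^2/2}/(3t)\le\psi\le\phi(t)/t$. Put $\bar y:=\sum_j\omega_j\|y_j\|$, and suppose first that $\bar y\ge1/t$.

*Step (a): Balanced weights.* For $y_i\ne0$, let $u_i:=y_i/\|y_i\|$ and $\alpha_i:=\omega_i\|y_i\|/\bar y=O(t\omega_i)$. Draw an index $I\sim\alpha$. Then draw $\tilde b$ with density $Z_I$ with respect to $\gamma$, where

$$Z_i(b):=\Big(1-\frac1t\Big)\frac{\mathbf 1\{\langle u_i,b\rangle\ge t\}}{\psi}+\frac1t .$$

We have $\mathbb E[\tilde b\mid I=i]=(t+O(1))u_i$, and $\tilde b$ has density $Z=\sum_i\alpha_iZ_i\ge1/t$.

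If $|\langle u_i,u_j\rangle|\le\beta$, the intersection of the two half-spaces lies in $\{\langle u_i+u_j,b\rangle\ge2t\}$, so its measure is at most $e^{-t^2/(1+\beta)}$. For the other pairs, its measure is at most $\psi$. Thus, for every fixed $\beta>0$,

$$\int Z^2d\gamma\le 1+9t^2e^{\beta t^2}+k\|\alpha\|_\infty/\psi .$$

The last term is $o(1)$. By Jensen's inequality, $\int Z\ln Z\,d\gamma\le\ln\int Z^2d\gamma=o(t^2)$.

Use (F4) to construct $b\sim\gamma$, conditionally independent of $I$ given $\tilde b$, with $\mathbb E\|b-\tilde b\|^2=o(t^2)$. Define

$$w_i(b):=\mathbb P(I=i\mid b)/\alpha_i,\qquad \zeta_i:=\mathbb E[w_i(b)b]=\mathbb E[b\mid I=i].$$

Then

$$\sum_i\alpha_iw_i=1,\qquad \mathbb Ew_i=1,\qquad 0\le w_i\le t/\psi,\qquad \sum_i\alpha_i\|\zeta_i-tu_i\|^2=o(t^2). \tag{8}$$

The third property holds because $w_i(b)$ is a conditional expectation of $Z_i(\tilde b)/Z(\tilde b)$. The fourth follows from the coupling and Jensen's inequality.

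*Step (b): A symmetric kernel.* Set $w_j=0$ and $\zeta_j=0$ when $y_j=0$. Let $r_j:=z_j+y_j-\|y_j\|\zeta_j/t$. By (8), $\sum_j\omega_j\|r_j-z_j\|^2=o(1)$. The function

$$v_j(b):=\|r_j\|\,\mathbf 1\{\langle r_j,b\rangle\ge t\|r_j\|\}/\phi(t)$$

satisfies $\mathbb E[v_j(b)b]=r_j$ and $\mathbb Ev_j\le\|r_j\|/t$. Define

$$f_{ij}(b,b'):=\frac{\|y_i\|\|y_j\|}{\bar y\,t}\,w_j(b)w_i(b')+v_j(b)+v_i(b').$$

If instead $\bar y<1/t$, omit the first term and take $r_j=y_j+z_j$.

In either case $f_{ij}(b,b')=f_{ji}(b',b)\ge0$. For independent $b,b'\sim\gamma$,

$$\sum_i\omega_i\,\mathbb E[f_{ij}(b,b')\,b\mid b']=y_j+z_j, \tag{9}$$

$$\sum_{i,j}\omega_i\omega_j\,\mathbb Ef_{ij}\le\frac1t\Big(\bar y+2\sum_j\omega_j\|z_j\|+o(1)\Big), \tag{10}$$

$$\|\omega\|_\infty\sum_{i,j}\omega_i\omega_j\,\mathbb E[f_{ij}^2\,(m+\|b\|^2)]\le\|\omega\|_\infty\, me^{t^2}L^{O(1)}\le e^{-\Omega(L)}. \tag{11}$$

Equations (9) and (10) follow directly from (8). For (11), the first term of $f_{ij}$ is $O(t^4e^{t^2})$ pointwise, and its weighted mean against $m+\|b\|^2$ is $2m\bar y/t$. The other two terms are handled by $v_j\le3\|r_j\|e^{t^2/2}$.

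*Step (c): Sampling.* Put $F_{ij}:=\omega_i\omega_jf_{ij}(b_i,b_j)$ for $i\ne j$, and $F_{jj}:=0$. Given $b_j$, the terms $F_{ij}b_i$ are independent. By (9),

$$\mathbb E\Big\|\frac1{\omega_j}\sum_iF_{ij}b_i-y_j-z_j\Big\|^2\le\sum_i\omega_i^2\,\mathbb E[f_{ij}^2\|b\|^2],$$

where the term $i=j$ bounds the squared bias from the missing diagonal.

Entries of $F$ with disjoint indices are independent, so

$$\operatorname{Var}\|F\|_1\le4\sum_j\omega_j^2\,\mathbb E\Big(\sum_{i\ne j}\omega_if_{ij}(b_i,b_j)\Big)^2\le4\|\omega\|_\infty\sum_{i,j}\omega_i\omega_j\,\mathbb Ef_{ij}^2 .$$

The lemma follows from (10), (11) and the inequalities of Markov and Chebyshev. ∎

*Proof of Theorem 3.1.* We may assume $m^*\ge\varepsilon kL$ and increase $m$ to $\lceil m^*-\varepsilon kL/2\rceil=\Theta(kL)$. Let $\pi$ attain the maximum in (3), and put

$$q:=Q(\pi),\qquad \Lambda:=\ln\frac1{k\|\pi\|_\infty},\qquad t^2:=\Lambda-\frac{\varepsilon L}{24}.$$

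We have $q\le k$, $\Lambda\le L$ and $4q\Lambda\ge m+\varepsilon kL/3$. It follows that $q=\Theta(k)$, $t^2=\Theta(L)$ and $4qt^2\ge m+\varepsilon kL/6$. Therefore

$$\sqrt{mq}/t\le2q-\Omega(k),\qquad k\|\pi\|_\infty e^{t^2}=e^{-\varepsilon L/24}. \tag{12}$$

Let $X_{ij}:=S_{ij}\pi_i/(\pi_i+\pi_j)$ on the support of $\pi$, and zero elsewhere. Sums over $j$ below run over this support. The matrix $H^0:=X\operatorname{diag}(\pi)$ is symmetric and supported on edges. It satisfies

$$\langle S,H^0\rangle=\sum_j\pi_j\|X_j\|_1=2q,\qquad\sum_j\pi_j\|X_j\|^2=q.$$

It suffices to find a symmetric $F'$ with $BF'=BH^0$ and $\|F'\|_1<2q$. For small $\tau>0$, the matrix $Y+\tau(F'-H^0)$ is then feasible and has smaller norm than $Y$.

*Step (a): Decoupling.* Partition the support of $\pi$ into $\nu:=\lceil L^2\rceil$ groups. Write $X=X^{\rm in}+X^{\rm out}$, where $X^{\rm in}$ holds the entries within groups. Applying Markov's and Chebyshev's inequalities to a uniformly random partition shows that we can arrange

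$$\sum_j\pi_j\|X^{\rm in}_j\|^2\le2q/\nu,\qquad \pi(J)\ge1/(2\nu)\ \text{ for every group }J.$$

Fix a small $\eta>0$. Obtain $X'$ from $X^{\rm out}$ by first zeroing the entries of magnitude below $\eta$, and then zeroing the columns whose squared norm is outside $[\eta k,k/\eta]$. Let $X'':=X^{\rm out}-X'$. Bounding the small entries, small columns and large columns in turn gives

$$\sum_j\pi_j\|X''_j\|\le\sqrt{2\eta q}+\sqrt{\eta k}+q\sqrt{\eta/k}\le4\sqrt{\eta k}.$$

*Step (b): Approximate solution.* For $j$ in a group $J$, let

$$\omega_j:=\pi_j/\pi(J),\qquad y_j:=BX'_j/\sqrt{mk},\qquad z_j:=BX''_j/\sqrt{mk}.$$

These vectors depend only on the columns of $B$ outside $J$. We condition on those columns and check the hypotheses of Lemma 5.

Let $\hat X$ be $X$ with its entries of magnitude below $\eta$ zeroed. It has the form required in Lemma 4. Each $X'_i$ has at most $k/\eta^3$ non-zeros. For $i,j\in J$ with $X'_j\ne0$, we have $\langle X'_i,X'_j\rangle=\langle X'_i,\hat X_j\rangle$. W.h.p. $B/\sqrt m$ nearly preserves the norms of all the vectors $X'_j$, $X''_j$ and $X'_i\pm X'_j$. Together with Lemma 4 and (12), this gives the hypotheses uniformly over the groups.

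By a union bound, w.h.p. Lemma 5 supplies a matrix $F^J$ for every group. Let $F$ be block diagonal with blocks $\sqrt{mk}\,\pi(J)F^J$. For small enough $\eta$, (12) gives

$$\|F\|_1\le\frac{\sqrt m}{t}\big(\sqrt q+8\sqrt{\eta k}+o(\sqrt k)\big)\le2q-\Omega(k).$$

The residual $R:=B(F-H^0)$ consists of the error in Lemma 5 and the contribution of $X^{\rm in}$. Hence

$$\varrho^2:=\sum_j\|R_j\|^2/\pi_j\le mk\,e^{-\Omega(L)}+O(mq/\nu)=O(k^2/L).$$

*Step (c): Exact solution.* Since $RB^\top$ is symmetric, the matrix

$$\Gamma:=B^+R+(B^+R)^\top-B^+RB^\top(B^+)^\top$$

is symmetric and satisfies $B\Gamma=R$. Using $\|B^+\|\le2/\sqrt n$,

$$\|\Gamma\|_1\le4\sum_j\|R_j\|+4\|RB^\top\|_F\le4\varrho\big(1+\|B\operatorname{diag}(\pi)^{1/2}\|\big).$$

By (F1), the last norm has mean at most $1+\sqrt{m\|\pi\|_\infty}\le2$. So $\|\Gamma\|_1=o(k)$ w.h.p., and $F':=F-\Gamma$ is as required. ∎

## C Proof of Lemma 2

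Let $m_1:=m^*+\varepsilon kL/2$. Let $\Lambda(s)$ be $\ln(1/(ks))$ clipped to $[0,L]$, and define

$$\kappa(s):=\min\{k,\ m_1/(4\Lambda(s))\}.$$

This function is continuous and non-decreasing, takes values in $[\varepsilon k/8,k]$, and equals $k$ for $s\ge1/k$. As a function of $\ln s$, it has Lipschitz constant at most $4k^2/m_1=O(k/L)$. Thus $\kappa(L^2s)\le\kappa(s)+o(k)$ uniformly in $s$.

By (3), the bound $Q(\rho)\le k\|\rho\|_1$ and homogeneity, every non-zero $\rho\ge0$ satisfies

$$Q(\rho)\le\|\rho\|_1\,\kappa(\|\rho\|_\infty/\|\rho\|_1). \tag{13}$$

*Step (a): Separating scales.* We claim that, uniformly over probability vectors,

$$Q(\pi)\le\sum_j\pi_j\kappa(\pi_j)+o(k). \tag{14}$$

For $T>0$, let $\pi^T_j:=\min(\pi_j,T)\mathbf 1\{\pi_j\ge T/L\}$. Then $\int_0^\infty\pi_j^T\,dT/T=(1+\ln L)\pi_j$.

Consider an edge with end weights $0<a\le a'$, and let $T\in[a,aL]$. Its end weights in $\pi^T$ are $a$ and $\min(a',T)$. So its term in $Q(\pi^T)$ is at least $T/(T+a)$ times its term in $Q(\pi)$. Integrating gives

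$$Q(\pi)\ln(L/2)\le\int_0^\infty Q(\pi^T)\,\frac{dT}{T}.$$

If $\|\pi^T\|_1\ge1/L$ or $T\ge1/k$, then (13) gives

$$Q(\pi^T)\le\|\pi^T\|_1\,\kappa(LT)\le\sum_j\pi^T_j\,\kappa(L^2\pi_j).$$

For the remaining $T$, we have $T<1/k$ and $Q(\pi^T)\le k\min(nT,1/L)$. These contribute at most $2k$ to the integral. Therefore

$$Q(\pi)\ln(L/2)\le(1+\ln L)\Big(\sum_j\pi_j\kappa(\pi_j)+o(k)\Big)+2k,$$

which proves (14).

*Step (b): Choosing the weights.* Maximize

$$Q(\pi)-\sum_j\int_0^{\pi_j}\kappa(s)\,ds+\frac1n\sum_j\ln\pi_j$$

over probability vectors. The maximum is attained at a positive $\pi$. Put $\kappa_j:=\kappa(\pi_j)$. The Lagrange condition reads

$$\ell_j-\kappa_j+1/(n\pi_j)=\lambda\quad\text{for all }j.$$

Multiplying by $\pi_j$ and summing gives $\lambda=Q(\pi)-\sum_j\pi_j\kappa_j+1\le o(k)$, by (14). Hence $\ell_j\le\kappa_j+o(k)=(1+o(1))\kappa_j$.

Finally, $m/(4\kappa_j)\ge\Lambda(\pi_j)+\varepsilon L/8$ and $e^{-\Lambda(s)}\le ks+k/n$. Summing over $j$ completes the proof. ∎

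## D Proof of Lemma 3

We may take $m=\lceil\varepsilon kL\rceil$. Put $c:=\varepsilon/64$ and $C_0:=4/\sqrt\varepsilon$.

*Step (a): Layers.* Any $s$ nodes span at most $ks$ edges. Set $U_1:=\mathcal V$. Given $U_r$, start with its nodes that have more than $ke^{cL}$ neighbors in $U_r$. Their number is $u\le2e^{-cL}|U_r|$. Repeatedly add any node of $U_r$ with more than $2k$ neighbors in the current set, and call the result $U_{r+1}$.

If $u'$ nodes were added, then $2ku'\le k(u+u')$. So $|U_{r+1}|\le4e^{-cL}|U_r|$. After $O(1)$ rounds at most $k$ nodes remain, and the next set is empty. We obtain $O(1)$ layers $V_r:=U_r\setminus U_{r+1}$.

Keep the given orientation within layers, and orient all other edges toward the higher layer. For $j\in V_r$, let $\mathcal O_j$ consist of $j$ and its out-neighbors, and let $\mathcal D_j$ consist of its in-neighbors in $V_r$. Then $|\mathcal O_j|\le3k+1$ and $|\mathcal D_j|\le ke^{cL}$.

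*Step (b): One column.* Write $B_{\mathcal O_j}$ for the columns of $B$ indexed by $\mathcal O_j$. By (F1), w.h.p. all these matrices have least singular value at least $\sqrt{m/2}$.

Fix $j$ and $s\in\{\pm1\}^{\mathcal O_j}$, and condition on such a $B_{\mathcal O_j}$. The variables $g_i:=s^\top B_{\mathcal O_j}^+b_i$, for $i\notin\mathcal O_j$, are IID centered Gaussians of variance $\sigma^2\le8/(\varepsilon L)$. Put $a_i:=1/2$ on $\mathcal D_j$ and $a_i:=C_0$ elsewhere. By (5),

$$\mathbb E\sum_{i\notin\mathcal O_j}(|g_i|-a_i)_+^2\le\sigma^2\big(|\mathcal D_j|e^{-cL}+ne^{-L}\big)=O(k/L).$$

Apply (F2) to the square root of this sum, and take a union bound over the at most $n2^{3k+1}$ pairs $(j,s)$. W.h.p. all the sums are $O((k+\ln n)/L)=o(k)$.

For $h\in\ker B$, we have $\langle s,h_{\mathcal O_j}\rangle=-\sum_{i\notin\mathcal O_j}g_ih_i$. Take $h=H_j$, maximize over $s$, and use (6):

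$$\sum_{i\in\mathcal O_j}|H_{ij}|\le\sum_{i\notin\mathcal O_j}a_i|H_{ij}|+o(\|H_j\|_1).$$

*Step (c): Summation.* Let $M_r:=\sum_{j\in V_r}\sum_{i\in\mathcal O_j}|H_{ij}|$. A neighbor $i\notin\mathcal O_j$ of $j$ has $j\in\mathcal O_i$, and it lies either in $\mathcal D_j$ or in a lower layer. By the symmetry of $H$,

$$M_r\le\tfrac12M_r+C_0(M_1+\dots+M_{r-1}+\|H\|_\Omega)+o(\|H\|_1).$$

Induction over the $O(1)$ layers gives $\sum_rM_r\le O(\|H\|_\Omega)+o(\|H\|_1)$. The lemma follows because $\|H\|_1\le2\sum_rM_r+\|H\|_\Omega$. ∎

## E Proof of Theorem 3.2

We may assume $\varepsilon<1$ and $m=\lceil m^*+\varepsilon kL\rceil\le6kL$. Put $\eta:=\varepsilon^2/1000$.

Take the splitting from Lemma 2. Round its shares below $\eta$ to $0$ and those above $1-\eta$ to $1$. Let $X_{ij}:=S_{ij}x_{ij}$ for the rounded splitting, so that $X+X^\top=S$. The matrix $X$ has the form required in Lemma 4. Each column has $O(k)$ non-zeros and satisfies

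$$\|X_j\|^2\le(1+o(1))(1-\eta)^{-2}\kappa_j\le2k.$$

Define $\Delta:=B^\top B/m-I$ and $\Xi:=\Delta X+X^\top\Delta$. For $H\in\mathcal N$, we have $\langle B^\top BX,H\rangle=0$, and therefore

$$\langle S,H\rangle=-\langle\Xi,H\rangle. \tag{15}$$

*Step (a): Moment generating function.* Fix an integer $r$. Let $v$ have at most $r$ non-zeros, with $v_j=0$ and $\|v\|_\infty=O(L)$. Then $\sum_iv_i\Xi_{ij}=\langle M,\Delta\rangle$, where $M:=vX_j^\top+(Xv)e_j^\top$.

Let $\lambda_a$ be the eigenvalues of $(M+M^\top)/2$. They are $O(L\sqrt k)=o(m)$, so

$$\ln\mathbb Ee^{\langle M,\Delta\rangle}=\sum_a\Big(-\frac m2\ln\Big(1-\frac{2\lambda_a}m\Big)-\lambda_a\Big)=\frac{1+o(1)}{2m}\big(\|M\|_F^2+\operatorname{tr}M^2\big).$$

Since $X_{jj}=v_j=0$, the cross terms in $\|M\|_F^2$ and $\operatorname{tr}M^2$ vanish. In particular, $\operatorname{tr}M^2=(X_j^\top v)^2+(e_j^\top Xv)^2\le2r\|v\|^2$. Thus

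$$\ln\mathbb E\exp\Big(\sum_iv_i\Xi_{ij}\Big)\le\frac{1+o(1)}{2m}\big(\|v\|^2\|X_j\|^2+\|Xv\|^2+2r\|v\|^2\big). \tag{16}$$

*Step (b): Large and diagonal entries.* Let $a_0:=\sqrt{30/\varepsilon}$. Apply (16) with $r=1$ and $v_i=\pm a_0m/(5k)$. For $i\neq j$,

$$\mathbb E(|\Xi_{ij}|-a_0)_+^2\le\mathbb Ee^{|v_i|(|\Xi_{ij}|-a_0)}\le2e^{-a_0^2m/(10k)}\le2e^{-3L}.$$

Since $n^2e^{-3L}=o(k^2)$, the off-diagonal excesses over $a_0$ have Frobenius norm $o(k)$ w.h.p.

On the diagonal, $\Xi_{jj}=2\langle b_j,BX_j\rangle/m$, and $b_j$ is independent of $BX_j$. So $\max_j|\Xi_{jj}|=O(\sqrt{k\ln n/m})=o(\sqrt k)$ w.h.p. By (6), the excesses and the diagonal contribute $o(\|H\|_1)$ to (15).

*Step (c): Counting violations.* Fix a small $\delta>0$. We give every pair of distinct nodes a level $a_{ij}$ and an owner.

- An edge has level $\delta$ and is owned by its tail in the $k$-orientation.
- A non-edge has level $1-\eta$ and is owned by an end with the smaller $\kappa$.

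A pair is *bad* if $|\Xi_{ij}|>a_{ij}$. Put

$$s_{ij}:=(1-\eta)^{-3}(\kappa_i+\kappa_j),\qquad p_{ij}:=2\exp\big(-a_{ij}^2m/(2s_{ij})\big).$$

Summing over the pairs owned by $j$ gives

$$\sum_ip_{ij}\le2ke^{-\delta^2m/(6k)}+2\sum_ie^{-(1-\eta)^5m/(4\kappa_i)}\le ke^{-cL} \tag{17}$$

for some $c=c(\varepsilon,\delta)>0$. The last step uses Lemma 2. Since $m/(4\kappa_i)\le12L/\varepsilon$, the factor $(1-\eta)^5$ changes each exponent by at most $0.06\,\varepsilon L$, which is less than $\varepsilon L/8$.

Fix $r\ge2/c$ and $\beta:=\eta\varepsilon/(16r)$. Call a tuple of distinct nodes $i_1,\dots,i_r$ *separated* if their columns in $X$ have pairwise inner products at most $\beta k$ in absolute value. For $v$ supported on such a tuple and large $n$, the right side of (16) is at most $\sum_iv_i^2s_{ij}/(2m)$.

Apply the Chernoff bound with $v_i=\pm a_{ij}m/s_{ij}$ and sum over the signs. The $r$ pairs $\{i_a,j\}$ are all bad with probability at most $\prod_ap_{i_aj}$. By (17), the expected number of separated tuples forming bad pairs owned by $j$ is at most $k^re^{-2L}$.

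Call $j$ *overloaded* if it owns more than $\delta^2k$ bad pairs. By Lemma 4, each chosen node rules out only $o(k)$ others. So an overloaded node has at least $(\delta^2k/2)^r$ such tuples. The expected number of overloaded nodes is therefore $O(ne^{-2L})=o(k)$, and w.h.p. there are $o(k)$ of them.

Transfer each bad pair owned by an overloaded node to its other end. Every node now owns at most $2\delta^2k$ bad pairs. By Cauchy–Schwarz and (6), the entries of $H$ at bad pairs have $\ell_1$-norm at most $3C_1\delta\|H\|_1$.

*Step (d): Conclusion.* Combining these bounds with (15),

$$|\langle S,H\rangle|\le(1-\eta)\|H\|_\Omega+(\delta+3a_0C_1\delta+o(1))\|H\|_1\qquad(H\in\mathcal N).$$

The constants $\eta$, $a_0$, $C_1$ and $C_\varepsilon$ do not depend on $\delta$. For small $\delta$, (7) and Lemma 3 give

$$\|Y+H\|_1-\|Y\|_1\ge\frac{\eta}{2C_\varepsilon}\|H\|_1\qquad(H\in\mathcal N).$$

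Hence $Y$ is the unique minimizer. ∎

## F Proofs of Lemma 1 and Corollary 4.1

*Proof of Lemma 1.* Every $k\times k$ submatrix lies in a principal $2k\times2k$ submatrix. Part (a) follows by bounding the spectral norm by the Frobenius norm.

For (b), Hoeffding's inequality gives $\mathbb P(|v^\top Sv|>s)\le2e^{-s^2/4}$ for each unit vector $v$. Take a union bound over at most $n^{2k}$ supports, with a $1/4$-net of size at most $9^{2k}$ on each. W.h.p. all these submatrices have norm $O(\sqrt{k\ln n})=o(k)$. ∎

*Proof of Corollary 4.1.* Take $k=\lceil2d\rceil$, fix $\eta\in(0,1/4)$, and let $s_0:=2k+3n/\sqrt d=o(n)$. The probability that some set of $s\le s_0$ nodes spans more than $\eta ds$ edges is at most

$$\sum_{1\le s\le s_0}\Big[\frac{en}{s}\Big(\frac{es}{2\eta n}\Big)^{\eta d}\Big]^s=o(1).$$

Since $\eta$ is arbitrary, Lemma 1(a) applies w.h.p.

By Chebyshev's and Markov's inequalities, w.h.p. at most $n/\sqrt d$ nodes have degree above $(1+\eta)d$. Starting from these nodes, repeatedly add any node with more than $2\eta d$ neighbors in the current set. The edge bound shows that the set at most doubles. Call the result $W$. The same bound shows that $W$ induces a $2\eta d$-degenerate graph, so we can orient its edges with out-degrees at most $2\eta d$. As all other nodes have degree at most $k$, the graph $G$ is $k$-orientable.

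Give the edges inside $W$ to their tails and the edges leaving $W$ to their outer ends. Split the rest evenly. All loads are at most $(1/4+3\eta)d$. On the other hand, the uniform $\pi$ has $Q(\pi)=|\mathcal E|/(2n)\sim d/4$. By (3) and (4), $m^*\sim d\ln(n/d)$ w.h.p. Theorems 3.1 and 3.2 now apply conditionally on $G$ and $S$. ∎

## G Proof of Theorem 4.1

Let $U$ be the side of size $k$ and $W$ the other side. After negating $Y$ if necessary, $S=\mathbf 1_U\mathbf 1_W^\top+\mathbf 1_W\mathbf 1_U^\top$. Fix $\varepsilon\in(0,1)$.

*Converse.* Let $m=\lfloor(8-\varepsilon)kL\rfloor$ and $t^2:=(2-\varepsilon/8)L$. Then $\theta:=\sqrt{m/k}/t$ tends to a limit in $(0,2)$.

Condition on $z:=B\mathbf 1_U$, which has $\|z\|\sim\sqrt{mk}$ w.h.p. Define two vectors supported on $W$ by

$$y_i^\pm:=\pm\frac{\|z\|}{|W|\phi(t)}\,\mathbf 1\{\pm\langle z,b_i\rangle\ge t\|z\|\}.$$

Their support sizes are binomial with diverging mean, so $\|y^\pm\|_1\sim\theta k$ w.h.p. Also, $\mathbb E\,By^\pm=z$ and

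$$\mathbb E\|By^\pm-z\|^2=O(km^2e^{t^2/2}/n)=o(k^2).$$

Add $B_W^+(z-By^\pm)$ to $y^\pm$. This makes $By^\pm=z$ exact and changes $y^\pm$ by $o(k)$ in $\ell_1$-norm w.h.p.

Now $u^\pm:=y^\pm-\mathbf 1_U$ lie in $\ker B$, so

$$H:=u^+(u^+)^\top-u^-(u^-)^\top\in\mathcal N.$$

The $U\times U$ block of $H$ vanishes, and its $W\times W$ block has $\ell_1$-norm at most $(2\theta^2+o(1))k^2$. Moreover,

$$\langle S,H\rangle=-2k\sum_i(y_i^+-y_i^-)=-(4\theta+o(1))k^2.$$

Since $\theta$ tends to a limit in $(0,2)$, the direction $H$ strictly decreases the norm, and SBP fails.

*Achievability.* Let $m=\lceil(8+\varepsilon)kL\rceil$. The vector $B^\top(B_U^+)^\top\mathbf 1$ lies in the row space of $B$ and equals $\mathbf 1_U+g$, where $g$ is supported on $W$. Given $B_U$, the entries of $g$ on $W$ are IID centered Gaussians, and w.h.p. their variance is $(1+o(1))k/m$.

For $H\in\mathcal N$, we have $H(\mathbf 1_U+g)=0$. Hence $\langle S,H\rangle=-2g^\top H\mathbf 1_W$.

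Fix $a<1/2$ with $a^2(8+\varepsilon)>2$. By (5), $\sum_i(|g_i|-a)_+^2=o(k)$ w.h.p. Since $W$ spans no edges, (6) gives

$$|\langle S,H\rangle|\le2a\|H\|_\Omega+o(\|H\|_1).$$

As $2a<1$, inequality (7) and Lemma 3 show that SBP succeeds. ∎
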